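# A Short Proof of the Large-Sample Minimax Rate for Pairwise Comparisons in the BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation of item weights in the Bradley–Terry–Luce model, when each edge of a fixed connected graph is sampled $k$ times, the weights are fixed, and $k$ is large. Hendrickx, Olshevsky and Saligrama (2020) showed that a weighted least squares method attains the minimax rate for the squared sine error up to an absolute constant. We give short, self-contained proofs of their upper and lower bounds. The upper bound follows from one deterministic inequality, valid for every outcome of the comparisons, and the second and fourth moments of a binomial variable. The lower bound follows from one integration by parts. The proofs also identify the leading constant: it is one in the upper bound, and can be taken arbitrarily close to one in the lower bound.

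## 1. Introduction

Preferences among products, players or candidate answers are often recorded as outcomes of noisy head-to-head comparisons. The Bradley–Terry–Luce (BTL) model (Bradley & Terry, 1952; Luce, 1959) explains such outcomes by giving each item a positive weight. How accurately the weights can be recovered depends on which pairs are compared. When every chosen pair is compared many times, this dependence was determined by Hendrickx et al. (2020). Our purpose is to prove their result by a much shorter argument.

### 1.1. Formal problem statement

Let $G$ be a connected graph on $\{1,\dots,n\}$, $n\ge2$, whose edge set $E$ is oriented arbitrarily. Item $i$ has an unknown weight $w_i>0$. Each edge $(i,j)$ is sampled $k$ times, all comparisons are independent, and $i$ beats $j$ with probability

$$p_{ij}=\frac{w_i}{w_i+w_j}.$$

Only the direction of $w$ is identifiable, so the error of a nonzero estimate $\hat W$ is measured by $\sin^2(\hat W,w)$.

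Let $M\in\mathbb R^{n\times|E|}$ be the incidence matrix, whose column $(i,j)$ is $e_i-e_j$. Let $V$ be the diagonal matrix with entries $v_{ij}=1/(p_{ij}p_{ji})$. The rate is expressed through

$$L_\gamma=\operatorname{diag}(w)^{-1}MV^{-1}M^T\operatorname{diag}(w)^{-1},\qquad \tau=\frac{\operatorname{Tr}(L_\gamma^\dagger)}{\|w\|^2},\tag{1}$$

where $\dagger$ denotes the pseudoinverse and $\|\cdot\|$ the Euclidean norm. This is the matrix $L_\gamma$ in the proofs of Hendrickx et al. (2020, Sections 5 and 6). Its entry on an edge $(i,j)$ is $-1/(w_i+w_j)^2$. Its kernel is spanned by $w$, so it differs from the ordinary Laplacian with these edge weights unless $w$ is constant.

### 1.2. Previous work

Minimax bounds on general comparison graphs were obtained by Shah et al. (2016) in terms of Laplacian eigenvalues, and by Hendrickx et al. (2019) in terms of electrical resistance. Hendrickx et al. (2020) introduced the weighted least squares method (WLSM) for this problem and proved that, for large $k$, its expected error is at most an absolute constant times $\tau/k$. They also proved a matching lower bound for weights drawn from a ball of radius $O_{w,G}(k^{-1/2})$ around $w$. Later work on general graphs (Chen, 2023; Han et al., 2026; Yang & Ma, 2026) gives high-probability entrywise bounds for maximum likelihood and spectral estimators, which is a different type of guarantee.

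The tools we use are classical. The WLSM is an instance of the minimum logit chi-square estimator (Berkson, 1955). Taylor (1953) proved that this estimator is asymptotically normal and efficient, and Amemiya (1980) expanded its mean squared error to second order. The idea of computing the expectation of a bounded, locally smooth function of sample means from its Taylor expansion goes back at least to Cramér (1946, §27.7).

Our lower bound uses the argument of van Trees (1968); see Gill & Levit (1995) and Gassiat & Stoltz (2024) for its use in local minimax theory. Gao et al. (2021) applied it to the BTL model on Erdős–Rényi graphs. From Hendrickx et al. (2020) we borrow the normalization of the estimate in Section 3 and the idea of perturbing $w$ along eigenvectors of $L_\gamma$ in Section 4. No result from these works is assumed below.

### 1.3. Our contribution

We prove the following two statements. A subscript on $O(\cdot)$ lists everything on which the implied constant may depend.

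**Theorem 1.** *Fix a connected graph $G$ and positive weights $w$. The WLSM estimate $\hat W$, recalled in Section 2, satisfies*

$$\mathbb E\big[\sin^2(\hat W,w)\big]=\frac{\operatorname{Tr}(L_\gamma^\dagger)}{k\|w\|^2}+O_{w,G}\big(k^{-3/2}\big).$$

**Theorem 2.** *Fix a connected graph $G$, positive weights $w$, and $\eta>0$. For all $k\ge k_0(w,G,\eta)$ there is a random positive vector $w_z$, with*

$$\|w_z-w\|\le\pi\sqrt{\operatorname{Tr}(L_\gamma^\dagger)/(\eta k)},$$

*that has the following property. If the comparisons are generated from $w_z$, then every map $\hat w$ from their outcomes to $\mathbb R^n\setminus\{0\}$ satisfies*

$$\mathbb E\big[\sin^2(\hat w,w_z)\big]\ge\frac1{1+\eta}\cdot\frac{\operatorname{Tr}(L_\gamma^\dagger)}{k\|w\|^2}-O_{w,G,\eta}\big(k^{-3/2}\big).$$

Since $\tau>0$, Theorem 1 gives the upper bound $2\tau/k$, and Theorem 2 with $\eta=1$ gives the lower bound $\tau/(3k)$, once $k$ exceeds a threshold depending on $w$ and $G$. These are Theorems 1 and 2 of Hendrickx et al. (2020), for the same estimator and under the same assumptions. As in that paper, the threshold is not made explicit.

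### 1.4. Comparison to previous work

The original upper bound is proved through thirteen lemmas. It first dominates the sine by a Euclidean distance, which can be very large on rare outcomes. Controlling those outcomes and the other sources of error then takes tail inequalities, electrical flow estimates, derivatives of pseudoinverses, and integration of tail bounds.

We keep the sine, which never exceeds one. Because of this, a Taylor estimate near the true probabilities extends to all outcomes, and we can take its expectation directly. The proof has one lemma and uses no concentration inequality. It also needs neither the central limit theorem nor the uniform integrability argument that a derivation from asymptotic normality would require.

For the lower bound, the hypercube construction and its Kullback–Leibler estimates are replaced by the covariance identity already used for the upper bound.

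## 2. The method

Let $F_{ij}$ be the fraction of comparisons that $i$ wins against $j$, and put

$$R_{ij}=\frac{F_{ij}}{F_{ji}},\qquad \hat V_{ij}=\frac1{F_{ij}F_{ji}}.$$

In these two formulas only, a fraction equal to $0$ or $1$ is replaced by $1/(2k)$ or $1-1/(2k)$, respectively. The WLSM returns a positive vector $\hat W$ minimizing

$$\sum_{(i,j)\in E}\hat V_{ij}^{-1}\big(\log\hat W_i-\log\hat W_j-\log R_{ij}\big)^2.$$

Write $\hat V=\operatorname{diag}(\hat V_{ij})$, stack edge quantities into vectors, and apply logarithms entrywise. The minimizers are then the solutions of

$$M\hat V^{-1}\big(M^T\log\hat W-\log R\big)=0.\tag{2}$$

Thus the method solves one Laplacian linear system. Since $G$ is connected, Eq. (2) determines $\hat W$ up to a positive factor.

## 3. Proof of Theorem 1

We will compare the sine with the norm of a linear function of the sampling noise, and then compute the second moment of that function.

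### 3.1. Notation

Neither $\tau$ nor the sine changes when $w$ is rescaled, so we assume $\|w\|=1$. Set

$$\varepsilon=F-p,\qquad \rho_{ij}=w_i/w_j,\qquad N=\operatorname{diag}(w)^{-1}M.$$

Then $L_\gamma=NV^{-1}N^T$. By connectivity its kernel is spanned by $w$, so $L_\gamma^\dagger L_\gamma$ is the identity on $w^\perp$. The entries of $\varepsilon$ are independent and centered, with variances $1/(kv_{ij})$. Therefore

$$\operatorname{Cov}(N\varepsilon)=\frac1kL_\gamma.\tag{3}$$

In this section, implied constants depend on $w$ and $G$ only, and not on $k$ or the outcomes.

### 3.2. Linearizing the error

**Lemma 3.** *There is a constant $C=C(w,G)$ such that, for every $k$ and every outcome of the comparisons,*

$$\Big|\,|\sin(\hat W,w)|-\|L_\gamma^\dagger N\varepsilon\|\,\Big|\le C\|\varepsilon\|^2.\tag{4}$$

*Proof.* For any $r>0$, on outcomes with $\|\varepsilon\|>r$ the left-hand side is at most

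$$1+\|L_\gamma^\dagger N\|\,\|\varepsilon\|\le\big(r^{-2}+r^{-1}\|L_\gamma^\dagger N\|\big)\|\varepsilon\|^2.$$

So it suffices to treat $\|\varepsilon\|\le r$, where $r=r(w,G)$ is as small as we like. The $F_{ij}$ then lie in a fixed compact subinterval of $(0,1)$, and none of them is modified. Since $\log\frac{x}{1-x}$ has derivative $\frac1{x(1-x)}$, Taylor's formula gives

$$\hat V^{-1}=V^{-1}+O(\|\varepsilon\|),\qquad \hat V^{-1}(\log R-\log\rho)=\varepsilon+O(\|\varepsilon\|^2).\tag{5}$$

Let $Y=\operatorname{diag}(w)(\log\hat W-\log w)$. Multiplying $\hat W$ by $e^t$ adds $tw$ to $Y$, so we may scale $\hat W$ to have $Y\perp w$. Because $N^TY=M^T\log\hat W-\log\rho$, Eq. (2) becomes

$$N\hat V^{-1}N^TY=N\hat V^{-1}(\log R-\log\rho).$$

Substituting Eq. (5) and multiplying by $L_\gamma^\dagger$, we get

$$\big(I+O(\|\varepsilon\|)\big)Y=L_\gamma^\dagger N\varepsilon+O(\|\varepsilon\|^2).$$

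For small $r$ the matrix on the left has inverse $I+O(\|\varepsilon\|)$. Hence $Y=L_\gamma^\dagger N\varepsilon+O(\|\varepsilon\|^2)$, and in particular $Y=O(\|\varepsilon\|)$.

Finally, $\hat W_i=w_ie^{Y_i/w_i}$, so $\hat W=w+Y+O(\|\varepsilon\|^2)$. Using $Y\perp w$,

$$|\sin(\hat W,w)|=\frac{\|(I-ww^T)\hat W\|}{\|\hat W\|}=\frac{\|Y\|+O(\|\varepsilon\|^2)}{1+O(\|\varepsilon\|)}=\|L_\gamma^\dagger N\varepsilon\|+O(\|\varepsilon\|^2).\qquad\square$$

### 3.3. Taking expectations

*Proof of Theorem 1.* By Eq. (3),

$$\mathbb E\|L_\gamma^\dagger N\varepsilon\|^2=\frac1k\operatorname{Tr}(L_\gamma^\dagger L_\gamma L_\gamma^\dagger)=\frac\tau k.$$

Each $\varepsilon_{ij}$ is an average of $k$ independent centered variables in $[-1,1]$, so $\mathbb E\varepsilon_{ij}^4\le(k+3k(k-1))/k^4\le3/k^2$. By Cauchy–Schwarz, $\mathbb E\|\varepsilon\|^4\le3|E|^2/k^2$. Lemma 3 and the triangle inequality in $L^2$ now give

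$$\left|\sqrt{\mathbb E\sin^2(\hat W,w)}-\sqrt{\tau/k}\right|\le C\sqrt{\mathbb E\|\varepsilon\|^4}\le\frac{\sqrt3\,C|E|}{k}.$$

Squaring yields $\mathbb E\sin^2(\hat W,w)=\tau/k+O(k^{-3/2})$. $\square$

## 4. Proof of Theorem 2

We again assume $\|w\|=1$, and now allow implied constants to depend on $\eta$ as well. The plan is to perturb $w$ by a random vector $Z\perp w$, show that $Z$ cannot be estimated well, and convert this into a statement about the sine. The conversion rests on the following inequality.

**Lemma 4.** *Let $x=\alpha w+y$ be a unit vector, with $y\perp w$. For every $z\perp w$,*

$$(1+\|z\|^2)\sin^2(x,w+z)\ge\|\alpha y-z\|^2-\tfrac14\|z\|^4.$$

*Proof.* The left-hand side is $1+\|z\|^2-(\alpha+y^Tz)^2$. Since $\alpha^2=1-\|y\|^2$, this equals

$$\|\alpha y-z\|^2+\|y\|^4-(y^Tz)^2.$$

It remains to note that $(y^Tz)^2\le\|y\|^2\|z\|^2\le\|y\|^4+\frac14\|z\|^4$. $\square$

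*Proof of Theorem 2.* Let $u_2,\dots,u_n$ be an orthonormal basis of $w^\perp$ with $L_\gamma u_i=\sigma_iu_i$, so that $\sigma_i>0$ and $\tau=\sum_i1/\sigma_i$. Let $Z_2,\dots,Z_n$ be independent, with densities

$$g_i(t)=\frac1{a_i}\cos^2\frac{\pi t}{2a_i}\quad\text{on }[-a_i,a_i],\qquad a_i=\frac{\pi}{\sqrt{\eta k\sigma_i}}.$$

Put $Z=\sum_iZ_iu_i$ and $w_z=w+Z$. Then $\|Z\|^2\le s:=\pi^2\tau/(\eta k)$. This gives the stated radius, and shows that $w_z$ is positive for large $k$.

In Section 4.1 we show that every function $\hat Z_i$ of the outcomes satisfies

$$\mathbb E(\hat Z_i-Z_i)^2\ge\frac1{(1+\eta)k\sigma_i}-O(k^{-3/2}).\tag{6}$$

Given an estimator $\hat w$, write $\hat w/\|\hat w\|=\alpha w+y$ with $y\perp w$, and take $\hat Z_i=\alpha\,u_i^Ty$. By Lemma 4 and Eq. (6),

$$(1+s)\,\mathbb E\sin^2(\hat w,w_z)\ge\sum_{i=2}^n\mathbb E(\hat Z_i-Z_i)^2-\frac{s^2}4\ge\frac{\tau}{(1+\eta)k}-O(k^{-3/2}).$$

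Since $s=O(1/k)$, the theorem follows. $\square$

### 4.1. Proof of Equation (6)

This is van Trees' argument, which we give in full. For positive weights $\theta$, let $p(\theta)$, $N(\theta)$ and $L_\gamma(\theta)$ be defined as before with $\theta$ in place of $w$. A list of outcomes $\omega$ with winning fractions $F$ has probability

$$P_\theta(\omega)=\prod_{(i,j)\in E}\frac{\theta_i^{kF_{ij}}\theta_j^{kF_{ji}}}{(\theta_i+\theta_j)^k}.$$

Differentiating gives $\nabla_\theta\log P_\theta=kN(\theta)(F-p(\theta))$. Under $P_\theta$ this vector has mean zero and, by Eq. (3), covariance $kL_\gamma(\theta)$.

Let $f(z,\omega)=P_{w+\sum_jz_ju_j}(\omega)\prod_jg_j(z_j)$ be the joint density of $(Z_2,\dots,Z_n)$ and the outcomes, and let $S_i=\partial_{z_i}\log f$. Then $S_i$ is the sum of $g_i'(Z_i)/g_i(Z_i)$ and $u_i^T\nabla_\theta\log P_\theta|_{\theta=w_z}$, and the second term has mean zero given $Z$. A direct computation gives $\int(g_i')^2/g_i=\pi^2/a_i^2=\eta k\sigma_i$. Hence

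$$\mathbb ES_i^2=\eta k\sigma_i+k\,\mathbb E\big[u_i^TL_\gamma(w_z)u_i\big]=(1+\eta)k\sigma_i+O(\sqrt k),$$

because $L_\gamma(\cdot)$ is smooth near $w$ and $\|Z\|=O(k^{-1/2})$.

Since $f$ vanishes at $z_i=\pm a_i$, integration by parts in $z_i$ yields

$$\mathbb E\big[(\hat Z_i-Z_i)S_i\big]=\sum_\omega\int\big(\hat Z_i(\omega)-z_i\big)\,\partial_{z_i}f\,dz=\sum_\omega\int f\,dz=1.$$

By Cauchy–Schwarz, $\mathbb E(\hat Z_i-Z_i)^2\ge1/\mathbb ES_i^2$, which proves Eq. (6). $\square$

## 5. Conclusions

For a fixed connected graph and fixed weights, both halves of the minimax rate come from the covariance identity (3). It gives the second moment of the linearized WLSM error, and it gives the Fisher information of the comparisons. The argument does not track how large $k$ must be in terms of $G$ and $w$, so it does not address regimes in which the graph grows with $k$.
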